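# Optimal Rates for Controlling Unknown Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider players who run noisy projected gradient play in a strongly monotone game, and a manager who sets prices so that the Nash equilibrium meets linear constraints. The manager sees the constraint violation and nothing else. Chandak, Bistritz and Bambos gave a price update that converges with probability 1 and has a mean square violation of near-$O(t^{-1/4})$. We give a new price update that, with the same players, feedback and assumptions, converges with probability 1 and achieves near-$O(t^{-3/2})$ at the last iterate. We prove that no manager whose prices converge with probability 1 can improve the exponent $3/2$, even if it knows the game. More generally, if the noise has a bounded moment of order $p\in[2,3]$, the optimal exponent is $3-3/p$. If the prices only need to converge in $L_2$, bounded variance already gives near-$O(t^{-2})$, and this exponent is optimal among all managers.

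## I. Introduction

The operator of a power grid, a wireless network or a data center cannot dictate what its users do. It can measure the load they create and announce prices. It would like the load to stay close to a target at every turn. It would also like the prices to settle, so that the target ends up being a Nash equilibrium (NE) of the priced game.

Chandak, Bistritz and Bambos [1] formalized this task for strongly monotone games with compact action sets. Their players use stochastic gradient play with stepsize $\eta_t$, and their manager adds a small multiple of the constraint violation to the prices. They proved that the prices converge to the optimal set with probability 1, and that the mean square violation is near-$O(t^{-1/4})$.

We determine the best rate in this model, up to logarithmic factors. If the noise has a bounded $p$-th moment, where $2\le p\le3$, and the prices must converge with probability 1, then the optimal mean square violation is
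$$\eta_t^2\,t^{3/p-1}.$$
The setting of [1] is $p=2$. There the rate approaches $t^{-3/2}$ as $\eta_t$ approaches $1/t$.

The exponent has a simple origin. A noise sample of size $t^{1/p}$ can occur about once between turns $t$ and $2t$. It moves the load by $\eta_tt^{1/p}$, and prices that have settled need order $t^{1/p}$ turns or more to undo this. The harder part is to match this bound when the action sets are unknown and the optimal prices may be non-unique. Our manager does so by computing a high-gain penalty price and then shrinking it toward a small, slowly moving ball.

### A. Related Work

The model of [1] extends the load balancing problem of [2]. Later work treated it as two time-scale stochastic approximation with a non-expansive slow mapping. The rate near-$O(t^{-1/4})$ was proved for that class in [3]. With additional derivative information, [4] obtained near-$O(t^{-1/3})$ and near-$O(t^{-1/2})$. For a single time-scale with bounded variance and polynomial stepsizes, $t^{-1/2}$ is optimal up to logarithms [5]. When both time-scales are contractive, the rate is $O(t^{-1})$ [6]. Our bound is faster than all of these. It uses the fact that the manager observes the violation exactly, so it does not apply to that whole class.

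Constraint projection methods [8], [9] make the iterates feasible faster than they make them optimal, by inserting projection steps onto the constraints. Stochastic primal-dual methods have fast feasibility guarantees for averaged iterates [10]. These works do not give a fast rate for the actions actually played together with convergent prices. To our knowledge, neither the optimal rate under this requirement nor its dependence on $p$ was known.

Several of our ingredients are classical. Penalty prices estimate Lagrange multipliers [11], and confining dual steps to a small region goes back to [12]. Lemma 4 collects known facts from [1] and from [7], which uses dual regularization for payoff-based learning of generalized NE. Lemma 6 is an exponential drift argument in the manner of [14]. Lemma 8 is a self-normalized martingale bound as in [15]. Lemma 9 builds on the idea in [13] of comparing the iterates with an earlier iterate.

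### B. Outline and Notation

Section II describes the model. Section III presents the algorithm and the three theorems. Section IV proves the supporting lemmas, and Section V concludes. The theorems are proved in the Appendix.

The norm $\|\cdot\|$ is Euclidean, $\Pi_S$ is the projection onto $S$, and $B(c,\rho)$ is the closed ball with center $c$ and radius $\rho$. The letters $C,c$ denote positive deterministic constants that may change between lines. They depend on the game and the fixed parameters, but not on time. "Large" means larger than such a constant.

## II. Problem Formulation

Player $n\in\{1,\dots,N\}$ picks $x_n$ from a nonempty, convex and compact set $\mathcal X_n\subset\mathbb R^d$. Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$. The manager's target is $Ax=\ell^*$, where $A\in\mathbb R^{K\times Nd}$, and we write
$$e(x)=Ax-\ell^*.$$
The manager broadcasts a control input, or price vector, $\alpha\in\mathbb R^K$. Player $n$ then has utility $r_n(x)-\langle A_n^\top\alpha,x_n\rangle$, where $A_n$ holds the columns of $A$ that belong to that player. The rewards $r_n$ are continuously differentiable. Let $F(x)=(\nabla_{x_1}r_1(x),\dots,\nabla_{x_N}r_N(x))$.

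**Assumption 1.** For some $\mu>0$ and all $x,y\in\mathcal X$, $\langle F(y)-F(x),y-x\rangle\le-\mu\|y-x\|^2$.

**Assumption 2.** $F$ is $L$-Lipschitz on $\mathcal X$.

For each $\alpha$ there is then a unique NE $x^*(\alpha)$. It is the unique point of $\mathcal X$ that satisfies
$$\langle F(x^*(\alpha))-A^\top\alpha,\;x-x^*(\alpha)\rangle\le0\quad\text{for all }x\in\mathcal X\tag{1}$$
[16, Proposition 1.4.2 and Theorem 2.3.3].

**Assumption 3.** The players observe $g_t=F(x_t)+M_{t+1}$. For some $p\in[2,3]$ and $\sigma>0$,
$$\mathbb E[M_{t+1}\mid\mathcal F_t]=0,\qquad\mathbb E[\|M_{t+1}\|^p\mid\mathcal F_t]\le\sigma^p,$$
where $\mathcal F_t$ is generated by $x_0,\alpha_0,M_1,\dots,M_t$.

The case $p=2$ is the noise assumption of [1]. There the conditioning is only on past actions and prices. This makes no difference: redrawing each $M_{t+1}$ from its conditional law given that history yields Assumption 3 and preserves the law of the trajectory.

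**Assumption 4.** The set $\mathcal N_{opt}=\{\alpha\mid Ax^*(\alpha)=\ell^*\}$ is nonempty.

This is weaker than the Slater condition of [1], which implies it by [1, Lemma 3]. Lemma 4 below shows that $\mathcal N_{opt}$ has a unique element $\alpha^*$ of least norm, and that all its elements induce the same NE $x^\circ$.

**Assumption 5.** The players' stepsize is $\eta_t=(t+T_1)^{-\eta}$, where $T_1>0$ and $1/2<\eta<1$.

### A. Applications

Both applications in [1] are covered. A convex quadratic global cost $x^\top Gx+\rho^\top x$ is minimized by taking $A=2G$ and $\ell^*=-\rho$. In resource allocation, $Ax$ is the vector of weighted loads. For polyhedral action sets, Lagrange multipliers exist whenever the target is feasible. Assumption 4 therefore also allows users with a fixed total demand, whose action sets have no interior.

## III. Game Control Algorithm

Fix an integer $\nu>1/(1-\eta)$ and a number $\kappa\in(0,1/2]$. Divide time into blocks $I_j=\{t_j,\dots,t_{j+1}-1\}$, where $t_j=j^\nu$ and $j\ge1$. Set
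$$\Lambda_j=\log(j+2),\qquad\delta_j=\eta_{t_j}\Lambda_j^8,\qquad\kappa_j=t_j^{-\kappa}.$$

---

**Algorithm 1: Game Control with Softly Clipped Prices**

**Initialization:** $x_0\in\mathcal X$, $\alpha_0\in\mathbb R^K$, $\lambda_1=0$.

**For each block $j\ge1$,** let $B_j=B(\lambda_j,1/\Lambda_j)$. **At each turn $t\in I_j$:**

1. The manager measures $e(x_{t-1})$.
2. Each player $n$ plays
$$x_{n,t}=\Pi_{\mathcal X_n}\big(x_{n,t-1}+\eta_{t-1}(g_{n,t-1}-A_n^\top\alpha_{t-1})\big).\tag{2}$$
3. The manager computes $v_t=e(x_{t-1})/\delta_j$ and $a_t=\Pi_{B_j}(v_t)$, and broadcasts
$$\alpha_t=(1-\kappa_j)a_t+\kappa_jv_t.\tag{3}$$

**At the end of the block,** with $\bar a_j=|I_j|^{-1}\sum_{t\in I_j}a_t$, the manager sets
$$\lambda_{j+1}=\Pi_{B(0,\Lambda_j)}\big(\lambda_j+j^{-1/2}(\bar a_j-\lambda_j)\big).\tag{4}$$

---

The players' update, the feedback and the order of events are those of [1]. Only the manager's computation is new. It uses the players' stepsize sequence, but not the rewards, the action sets, $\mu$, $L$ or $\sigma$.

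The penalty price $v_t$ reacts strongly to every large noise sample. Clipping it to $B_j$ keeps the price near the center $\lambda_j$, while still correcting small violations quickly. The fraction $\kappa_j$ that bypasses the clipping corrects the rare large violations.

### A. Performance Guarantees

The first theorem shows that the convergence guarantees of [1] are retained. In addition, the prices converge to a specific point.

**Theorem 1.** Under Assumptions 1–5, $x_t\to x^\circ$ and $Ax_t\to\ell^*$ with probability 1, and $\mathbb E\|\alpha_t-\alpha^*\|^2\to0$. If $\kappa\ge1/p$, then also $\alpha_t\to\alpha^*$ and $x_t-x^*(\alpha_t)\to0$ with probability 1.

The second theorem is our main result.

**Theorem 2.** Under Assumptions 1–5, there is a constant $C$ such that for all $t\ge2$,
$$\mathbb E\|Ax_t-\ell^*\|^2\le C\eta_t^2\,t^{\kappa(3-p)}\log^{28}t,\qquad\mathbb E\|x_t-x^\circ\|^2\le C\eta_t\log^{11}t.$$

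The third theorem applies to every manager that chooses $\alpha_t$ from $x_0,\dots,x_t$ and private randomness. Such a manager may know the game and the noise law. The players follow (2).

**Theorem 3.** Let Assumption 5 hold and let $p\in[2,3]$. There is a game that satisfies Assumptions 1, 2 and 4, and Slater's condition, with the following properties.

(a) For some noise satisfying Assumption 3, every manager whose prices converge to $\mathcal N_{opt}$ with probability 1 has
$$\limsup_{t\to\infty}\frac{\mathbb E\|Ax_t-\ell^*\|^2}{\eta_t^2\,t^{3/p-1}}=\infty.$$

(b) For some bounded noise satisfying Assumption 3, every manager has $\mathbb E\|Ax_{t+1}-\ell^*\|^2\ge\eta_t^2/2$ for all $t\ge1$.

**Remark 1.** With $\kappa=1/p$, Theorem 2 matches Theorem 3(a) up to logarithms, for every $\eta$ and $p$. Given $\varepsilon>0$, choosing $\eta$ close to 1 gives the rates below. The first row is the setting in which [1] obtains $O(t^{-1/4+\varepsilon})$.

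| Noise moment | Prices converge | $\kappa$ | Mean square violation |
|---|---|---|---|
| $p=2$ | with probability 1 | $1/2$ | $O(t^{-3/2+\varepsilon})$ |
| $2<p<3$ | with probability 1 | $1/p$ | $O(t^{-3+3/p+\varepsilon})$ |
| $p=3$ (e.g., Gaussian) | with probability 1 | $1/3$ | $O(t^{-2+\varepsilon})$ |
| $p=2$ | in $L_2$ | small | $O(t^{-2+\varepsilon})$ |

## IV. Convergence Analysis

We first show that the center $\lambda_j$ follows a deterministic path to $\alpha^*$. We then bound the violation at a single turn in terms of the recent noise.

Write $e_i=e(x_i)$, $\Delta_i=\|x_i-x_{i-1}\|$ and $G_i=F(x_i)+M_{i+1}-A^\top\alpha_i$. Since $x_{i+1}=\Pi_{\mathcal X}(x_i+\eta_iG_i)$, every $z\in\mathcal X$ satisfies
$$\|x_{i+1}-z\|^2+\Delta_{i+1}^2\le\|x_i-z\|^2+2\eta_i\langle G_i,x_{i+1}-z\rangle.\tag{5}$$

We use three facts about the parameters throughout:

- Each of $t_j,\eta_{t_j},\Lambda_j,\delta_j,\kappa_j$ changes by a factor $1+O(1/j)$ from one block to the next.
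- For large $t\in I_j$, $c\log t\le\Lambda_j\le C\log t$.
- $|I_j|\eta_{t_j}\ge cj^{\nu(1-\eta)-1}$, which grows faster than any power of $\Lambda_j$.

The first lemma describes the deterministic path.

**Lemma 4.** (a) For all $\alpha,\alpha'$,
$$\langle e(x^*(\alpha))-e(x^*(\alpha')),\alpha-\alpha'\rangle\le-\mu\|x^*(\alpha)-x^*(\alpha')\|^2.\tag{6}$$
The map $x^*(\cdot)$ is Lipschitz and takes a single value $x^\circ$ on $\mathcal N_{opt}$. The set $\mathcal N_{opt}$ is closed and convex.

(b) There is a unique $\lambda_j^*$ with $e(x^*(\lambda_j^*))=\delta_j\lambda_j^*$. With $y_j=x^*(\lambda_j^*)$,
$$\|\lambda_j^*\|\le\|\alpha^*\|,\qquad\|y_j-x^\circ\|^2\le C\delta_j,\qquad\|\lambda_{j+1}^*-\lambda_j^*\|\le C/j,\qquad\lambda_j^*\to\alpha^*.$$

*Proof.* Add (1) for $\alpha$ at $x=x^*(\alpha')$ to (1) for $\alpha'$ at $x=x^*(\alpha)$, and use Assumption 1. This gives (6), which implies both claims about $x^*(\cdot)$. The set $\mathcal N_{opt}$ consists of those $\alpha$ for which $x^\circ$ solves (1), so it is closed and convex.

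The map $\lambda\mapsto e(x^*(\lambda))/\delta_j$ is continuous and bounded. It has a fixed point by Brouwer's theorem, and (6) gives uniqueness. Applying (6) to $\lambda_j^*$ and $\alpha^*$ gives
$$\mu\|y_j-x^\circ\|^2\le\delta_j\langle\lambda_j^*,\alpha^*-\lambda_j^*\rangle,$$
which proves the first two bounds. Applying it to $\lambda_j^*$ and $\lambda_{j+1}^*$ gives $\delta_j\|\lambda_{j+1}^*-\lambda_j^*\|\le|\delta_{j+1}-\delta_j|\,\|\alpha^*\|$, which proves the third. Since $\delta_j\to0$, every limit point of $\lambda_j^*$ lies in $\mathcal N_{opt}$. Its norm is at most $\|\alpha^*\|$, so it equals $\alpha^*$. ∎

### A. Tracking the Regularized Prices

Define
$$\omega_j=\|\lambda_j-\lambda_j^*\|,\qquad\zeta_j=\langle\bar a_j-\lambda_j,\lambda_j-\lambda_j^*\rangle.$$
The next lemma shows that the center drifts toward $\lambda_j^*$, however weakly the NE responds to prices.

**Lemma 5.** For large $j$,
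$$\mathbb E[\zeta_j\mid\mathcal F_{t_j}]\le-\min\{\omega_j,1/\Lambda_j\}^2+C\Lambda_j^{-4}\omega_j.$$

*Proof.* All expectations in this proof are conditional on $\mathcal F_{t_j}$, which determines $\lambda_j$. We drop the index $j$ from $\lambda,\lambda^*,\omega,\Lambda,\delta,B,I$.

Let $H(v)=(1-\kappa_j)\Pi_B(v)+\kappa_jv$. Then $\Pi_B(H(v))=\Pi_B(v)$. Projections are firmly non-expansive, so
$$\langle H(v)-H(v'),v-v'\rangle\ge\max\{\|H(v)-H(v')\|^2,\ \kappa_j\|v-v'\|^2\}.\tag{7}$$
By Brouwer's theorem there is $\hat v$ with $\delta\hat v=e(x^*(H(\hat v)))$. It is unique by (6) and (7). Put $\hat\alpha=H(\hat v)$, $\hat a=\Pi_B(\hat v)$ and $\hat x=x^*(\hat\alpha)$.

We first claim that
$$\langle\hat a-\lambda,\lambda-\lambda^*\rangle\le-\min\{\omega,1/\Lambda\}^2.\tag{8}$$
By (6), $\langle\hat v-\lambda^*,\hat\alpha-\lambda^*\rangle\le0$. If $\hat v\in B$, then $\hat v=\hat\alpha=\hat a$, so all three equal $\lambda^*$ and (8) holds.

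Otherwise there are a unit vector $u$ and $s_1,s_2\ge1/\Lambda$ such that $\hat a=\lambda+u/\Lambda$, $\hat v=\lambda+s_1u$ and $\hat\alpha=\lambda+s_2u$. With $s_0=\langle\lambda^*-\lambda,u\rangle$,
$$(s_1-s_0)(s_2-s_0)\le\langle\hat v-\lambda^*,\hat\alpha-\lambda^*\rangle\le0.$$
Hence $s_0\ge1/\Lambda$. The left side of (8) equals $-s_0/\Lambda$, so the claim follows.

We next show that $\bar a_j$ is close to $\hat a$. For $i\in I$, take $z=\hat x$ in (5). By (1), we may replace $G_i$ there by
$$\big(F(x_i)-F(\hat x)+M_{i+1}\big)-A^\top(\alpha_i-\hat\alpha).$$
By Assumption 1, Young's inequality and compactness, the first part contributes at most
$$-2\mu\eta_i\|x_i-\hat x\|^2+2\eta_i\langle M_{i+1},x_i-\hat x\rangle+\tfrac12\Delta_{i+1}^2+C\eta_i^2(1+\|M_{i+1}\|^2).$$
For the second part, (7) gives $\langle\alpha_i-\hat\alpha,e_{i-1}-e(\hat x)\rangle\ge\delta\|\alpha_i-\hat\alpha\|^2$. Also $\|e_{i+1}-e_{i-1}\|\le\|A\|(\Delta_i+\Delta_{i+1})$. Young's inequality then gives
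$$-2\eta_i\langle\alpha_i-\hat\alpha,e_{i+1}-e(\hat x)\rangle\le-\eta_i\delta\|\alpha_i-\hat\alpha\|^2+\frac{2\|A\|^2\eta_i}{\delta}(\Delta_i^2+\Delta_{i+1}^2).$$
The last coefficient is at most $1/8$ for large $j$. Moreover $\|a_i-\hat a\|\le\|\alpha_i-\hat\alpha\|$, because $a_i=\Pi_B(\alpha_i)$ and $\hat a=\Pi_B(\hat\alpha)$. Thus $V_i=\|x_i-\hat x\|^2+\Delta_i^2/4$ satisfies
$$\mathbb EV_{i+1}\le(1-2\mu\eta_i)\mathbb EV_i-\eta_i\delta\,\mathbb E\|a_i-\hat a\|^2+C\eta_i^2.\tag{9}$$

On the block, $\eta_{t_j}/2\le\eta_i\le\eta_{t_j}$ and $V_i\le C$. After $m_0=\lceil\Lambda^2/\eta_{t_j}\rceil$ turns, (9) gives
$$\mathbb EV_{t_j+m_0}\le Ce^{-\mu\Lambda^2}+C\eta_{t_j}\le C\eta_{t_j}.$$
Sum (9) over the rest of the block, and use $\|a_i-\hat a\|\le2$ for the first $m_0$ turns. This yields
$$\mathbb E\|\bar a_j-\hat a\|^2\le\frac1{|I|}\sum_{i\in I}\mathbb E\|a_i-\hat a\|^2\le\frac{4m_0}{|I|}+\frac{C\eta_{t_j}}\delta\le C\Lambda^{-8}.$$
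The lemma follows from (8) and the Cauchy–Schwarz inequality. ∎

The increments of $\lambda_j$ are bounded. The drift therefore gives strong concentration even if the noise has only two moments.

**Lemma 6.** $\mathbb P(\omega_j>\Lambda_j^{-2})\le Ct_j^{-3}$.

*Proof.* For large $j$ we have $\lambda_j^*\in B(0,\Lambda_j)$ and $\omega_j\le2\Lambda_j$, so $|\zeta_j|\le2$. By (4) and Lemma 4,
$$\omega_{j+1}^2\le\big(\|\lambda_j-\lambda_j^*+j^{-1/2}(\bar a_j-\lambda_j)\|+C/j\big)^2\le\omega_j^2+2j^{-1/2}\zeta_j+C\Lambda_j/j.$$
Let $U_j=\exp(j^{1/4}\omega_j^2)$. Then
$$U_{j+1}\le U_j\exp\big(2j^{-1/4}\zeta_j+C\Lambda_j^2j^{-3/4}\big)\le U_j\big(1+2j^{-1/4}\zeta_j+Cj^{-1/2}\big).$$

If $\Lambda_j^{-3}\le\omega_j\le\Lambda_j^{-1}$, the bound of Lemma 5 is at most $-\omega_j^2/2$. If $\Lambda_j^{-1}<\omega_j\le2\Lambda_j$, it is at most $-\Lambda_j^{-2}/2$. In both cases it is at most $-\Lambda_j^{-6}/2$, so $\mathbb E[U_{j+1}\mid\mathcal F_{t_j}]\le U_j$ for large $j$. If $\omega_j<\Lambda_j^{-3}$, then $U_{j+1}\le2\exp(j^{1/4}\Lambda_j^{-6})$.

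Hence $\mathbb EU_{j+1}\le\mathbb EU_j+2\exp(j^{1/4}\Lambda_j^{-6})$. The last term is eventually increasing, so $\mathbb EU_j\le Cj\exp(j^{1/4}\Lambda_j^{-6})$. By Markov's inequality,
$$\mathbb P(\omega_j>\Lambda_j^{-2})\le Cj\exp\big(-j^{1/4}(\Lambda_j^{-4}-\Lambda_j^{-6})\big),$$
which decays faster than any power of $j$. ∎

### B. Finite Time Guarantees

Throughout this subsection, fix a large $t\in I_j$. Write $\Lambda,\delta,\lambda^*,y$ for $\Lambda_j,\delta_j,\lambda_j^*,y_j$, and let $k=\kappa_j/\delta$. Note that $\eta_tk\le\eta_t/\delta\le\Lambda^{-8}$.

Let $\bar m$ be the smallest power of two that is at least $\Lambda^2/\eta_t$. The letters $m,m'$ range over $\{1,2,4,\dots,\bar m\}$. Define the windows $J_m=\{t-m+1,\dots,t\}$, which lie in $I_{j-1}\cup I_j$. We measure the noise in these windows by
$$q_i=\Lambda^8+\|M_{i+1}\|^2,\qquad Y_m=\frac1m\sum_{i\in J_m}q_i,\qquad W_m=\max_{m'\ge m}Y_{m'}.$$

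Our potential is
$$\Phi(x)=\langle F(y)-A^\top\lambda^*,y-x\rangle+\frac{\|e(x)\|}\Lambda+\frac k2\|e(x)\|^2,\qquad P_i=\Phi(x_i)+\frac{\Delta_i^2}\delta.$$
By (1), all three terms of $\Phi$ are nonnegative on $\mathcal X$. Since $e(y)=\delta\lambda^*$, we have $\Phi(y)\le C\delta\le C\eta_tq_i$. Finally, let $\xi_i(z)=\eta_i\langle M_{i+1},x_i-z\rangle$.

Let $\mathcal E_t'$ be the event that $\omega_l\le\Lambda_l^{-2}$ for both $l=j-1$ and $l=j$. On this event the players approximately descend $\Phi$, although the game need not have a potential.

**Lemma 7.** There is $\theta=C/\Lambda$ such that on $\mathcal E_t'$, for all $i\in J_{\bar m}$ and $z\in\mathcal X$,
$$\begin{aligned}\|x_{i+1}-z\|^2+\tfrac12\Delta_{i+1}^2\le{}&(1-\mu\eta_t)\|x_i-z\|^2+2\eta_t\big[(1+\theta)\Phi(z)-(1-\theta)P_i\big]\\&+2\xi_i(z)+C\eta_t\big(\Delta_i^2/\delta+\|z-y\|^2+\eta_tq_i\big).\end{aligned}\tag{10}$$

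*Proof.* Let $i\in I_l$, $k_l=\kappa_l/\delta_l$ and $w=a_i-\lambda_l$. On $\mathcal E_t'$, both $\lambda_l$ and $a_i$ are bounded by a constant. By (3) and Lemma 4,
$$\alpha_i-\lambda^*=w+k_le_{i-1}+w',\qquad\|w'\|=\|\lambda_l-\lambda^*-\kappa_la_i\|\le C\Lambda^{-2}.\tag{11}$$
We pair each of the three terms with $e(z)-e_i$.

The vector $w$ is the projection of $v_i-\lambda_l$ onto $B(0,1/\Lambda_l)$, so $\langle w,v_i-\lambda_l\rangle\ge\|v_i-\lambda_l\|/\Lambda_l-1$. Multiplying by $\delta_l$ gives $\langle w,e_{i-1}\rangle\ge\|e_{i-1}\|/\Lambda_l-C\delta$. Therefore
$$\langle w,e(z)-e_i\rangle\le(\|e(z)\|-\|e_i\|)/\Lambda_l+C(\delta+\Delta_i).$$
For the second term, expanding $\|e_{i-1}-e(z)\|^2\ge0$ gives
$$k_l\langle e_{i-1},e(z)-e_i\rangle\le\tfrac{k_l}2\big(\|e(z)\|^2-\|e_i\|^2+\|e_i-e_{i-1}\|^2\big).$$
The third term contributes at most $(C/\Lambda)(\Phi(z)+\Phi(x_i))$. Replacing $\Lambda_l,k_l$ by $\Lambda,k$ causes an error of at most the same order. Since $\Delta_i\le\delta+\Delta_i^2/\delta$ and $k\le1/\delta$, we obtain
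$$\begin{aligned}\langle F(y)-A^\top\alpha_i,x_i-z\rangle&=\langle F(y)-A^\top\lambda^*,x_i-z\rangle+\langle\alpha_i-\lambda^*,e(z)-e_i\rangle\\&\le(1+C/\Lambda)\Phi(z)-(1-C/\Lambda)P_i+C(\delta+\Delta_i^2/\delta).\end{aligned}\tag{12}$$

Next, add and subtract $F(z)$ and use Assumptions 1 and 2:
$$\langle F(x_i)-F(y),x_i-z\rangle\le-\frac\mu2\|x_i-z\|^2+\frac{L^2}{2\mu}\|z-y\|^2.\tag{13}$$
By (11), $\|G_i\|^2\le C(q_i+kP_i)$, so
$$\eta_i^2\|G_i\|^2\le C\eta_t^2q_i+C\eta_t\Lambda^{-8}P_i.\tag{14}$$
Finally, (5) and Young's inequality give
$$\|x_{i+1}-z\|^2+\tfrac12\Delta_{i+1}^2\le\|x_i-z\|^2+2\eta_i\langle G_i,x_i-z\rangle+2\eta_i^2\|G_i\|^2.$$
Insert (12)–(14), and use $\eta_t\le\eta_i\le(1+C/j)\eta_t$ and $\delta\le C\eta_tq_i$. ∎

We will sum (10) from starting times that are not stopping times. The next lemma therefore controls the martingale term for all starting times at once.

**Lemma 8.** There is an event $\mathcal E_t''$ of probability at least $1-Ct^{-3}$ on which the following holds. For all $m$, all $s\le u$ in $J_m$, and both $z=y$ and $z=x_s$,
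$$2\sum_{i=s}^u\xi_i(z)\le\frac12\max_{s\le i\le u}\|x_i-z\|^2+C\Lambda\eta_t^2mY_m.$$

*Proof.* Fix $s$, $u$, the choice of $z$, and $\vartheta>0$. The $\xi_i=\xi_i(z)$ with $i\ge s$ are martingale differences. For every real $w$, $\exp(w-w^2/2)\le1+w+w^2/2$. Hence
$$\exp\Big(\sum_{i=s}^u\Big[\vartheta\xi_i-\frac{\vartheta^2}2\big(\xi_i^2+\mathbb E[\xi_i^2\mid\mathcal F_i]\big)\Big]\Big)$$
has mean at most 1. For large $t$, $\xi_i^2+\mathbb E[\xi_i^2\mid\mathcal F_i]\le2\eta_t^2q_i\|x_i-z\|^2$. Take $\vartheta=1/(4\eta_t^2h)$ with $h$ a positive integer. By Markov's inequality, except with probability $t^{-11}$,
$$2\sum_{i=s}^u\xi_i\le\frac1{2h}\sum_{i=s}^uq_i\|x_i-z\|^2+88\eta_t^2h\log t.$$
A union bound over $s$, $u$, $z$ and $h\le t^6$ costs at most $2t^{-3}$. Markov's inequality also gives $\mathbb P(\bar mY_{\bar m}>t^6)\le Ct^{-3}$. Outside these events, choose $h=\lceil mY_m\rceil$. ∎

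Let $\mathcal E_t=\mathcal E_t'\cap\mathcal E_t''$. By Lemmas 6 and 8,
$$\mathbb P(\mathcal E_t)\ge1-Ct^{-3}.\tag{15}$$
The following pathwise estimate gives both Theorem 1 and Theorem 2.

**Lemma 9.** On $\mathcal E_t$,
$$\|x_t-y\|^2\le C\eta_t\Lambda^3Y_{\bar m},\qquad\|e_t\|^2\le C\eta_t^2\Lambda^{12}\max_m\big(Y_m\min\{m,Y_m,t^\kappa\}\big).$$

*Proof.* Let $b_m=\min_{i\in J_m}P_i$. We bound $b_m$ on a long window, pass to shorter windows, and then choose the best window.

For large $t$ we have $\theta\le1/2$, and the coefficient $C\eta_t/\delta$ in (10) is at most $1/2$. So when (10) is summed over $s\le i\le u$, the terms $C\eta_t\Delta_i^2/\delta$ with $i>s$ are absorbed by the left side. The remaining one is at most $C\eta_tP_s$.

*Step 1: the longest window.* Put
$$R_i=\|x_i-y\|^2+\eta_tP_i,\qquad\Gamma=\Lambda\eta_t^2\bar mY_{\bar m}.$$
Then $R_i\le C$ by compactness, and $\eta_t\le\Gamma\le2\eta_t\Lambda^3Y_{\bar m}$. Sum (10) with $z=y$ and apply Lemma 8. For $s\le u$ in $J_{\bar m}$,
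$$\|x_{u+1}-y\|^2+\eta_t\sum_{i=s}^u\big(\mu\|x_i-y\|^2+P_i\big)\le\frac12\max_{s\le i\le u}\|x_i-y\|^2+C(R_s+\Gamma).$$
Maximizing over $u$ absorbs the first term on the right. Then taking $u=t$ gives a constant $C_1$ such that
$$\max_{s\le i\le t}\|x_i-y\|^2+\eta_t\sum_{i=s}^t\big(\|x_i-y\|^2+P_i\big)\le C_1(R_s+\Gamma).\tag{16}$$

In particular, $\eta_t\sum_{i=s}^tR_i\le C_1(R_s+\Gamma)$. So among the $\lceil2C_1/\eta_t\rceil$ turns after $s$, provided they lie in $J_{\bar m}$, some $i$ has $R_i\le(R_s+\Gamma)/2$. Start at the first turn of $J_{\bar m}$ and repeat this $O(\Lambda)$ times. This reaches a turn $s$ with $R_s\le2\Gamma$. It takes $O(\Lambda/\eta_t)$ turns, which is less than $\bar m/2$ for large $t$. Applying (16) at this $s$ gives
$$\max_{i\in J_{\bar m/2}}\|x_i-y\|^2\le C\eta_t\Lambda^3Y_{\bar m},\qquad b_{\bar m/2}\le\frac{C\Gamma}{\eta_t\bar m}=C\eta_t\Lambda Y_{\bar m}.\tag{17}$$
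This proves the first claim.

*Step 2: halving the window.* Let $m\le\bar m/2$, and let $s\in J_m$ attain $b_m$. Since $\Phi(x_s)\le b_m\le P_i$ for $s\le i\le t$,
$$(1+\theta)\Phi(x_s)-(1-\theta)P_i\le2\theta b_m-\tfrac12(P_i-b_m).$$
Sum (10) with $z=x_s$, and bound $\|x_s-y\|^2$ by (17). Apply Lemma 8 and absorb the maximum as in Step 1. The result is
$$\|x_t-x_s\|^2+\eta_t\sum_{i=s}^t(P_i-b_m)\le C\eta_tm\Big[\Big(\frac1\Lambda+\frac1m\Big)b_m+\eta_t\Lambda^3W_m\Big].\tag{18}$$

Suppose $m\ge2$. If $s\in J_{m/2}$, then $b_{m/2}=b_m$. Otherwise the sum in (18) is at least $(m/2)(b_{m/2}-b_m)$. In both cases,
$$b_{m/2}\le\Big(1+\frac C\Lambda+\frac Cm\Big)b_m+C\eta_t\Lambda^3W_m.$$
There are $O(\Lambda)$ values of $m$, and $\sum_m1/m\le2$. So the product of the factors $1+C/\Lambda+C/m$ is bounded. Since $W_m$ is nonincreasing in $m$, iterating from (17) and then using (18) gives
$$b_m\le C\eta_t\Lambda^4W_m,\qquad\|x_t-x_s\|^2\le C\eta_t^2\Lambda^4mW_m\tag{19}$$
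for every $m\le\bar m/2$.

*Step 3: choosing the window.* By the definition of $\Phi$, $\|e_s\|^2\le\min\{\Lambda^2b_m^2,\,2b_m/k\}$. Also $1/k\le C\eta_t\Lambda^8t^\kappa$ and $\|e_t\|\le\|e_s\|+\|A\|\|x_t-x_s\|$. Hence (19) gives
$$\|e_t\|^2\le C\eta_t^2\Lambda^{12}W_m\big(m+\min\{W_m,t^\kappa\}\big).$$
Take the smallest $m$ with $m\ge\min\{W_m,t^\kappa\}$. Then $m\ge2$, because $W_1>1$ and $t^\kappa>1$. Also $m\le2t^\kappa\le\bar m/2$, because $\kappa<\eta$. So $\|e_t\|^2\le C\eta_t^2\Lambda^{12}mW_m$.

Write $W_{m/2}=Y_{m'}$ with $m'\ge m/2$. By minimality of $m$, we have $m/2\le\min\{m',Y_{m'},t^\kappa\}$. Since $W_m\le Y_{m'}$,
$$mW_m\le2Y_{m'}\min\{m',Y_{m'},t^\kappa\},$$
which proves the second claim. ∎

## V. Conclusion

We found the optimal rate, up to logarithms, at which a manager can enforce linear constraints on gradient play in an unknown strongly monotone game. Under bounded variance, the exponent improves from $1/4$ to $3/2$ while the prices still converge with probability 1. It improves to $2$ if the noise has a bounded third moment, or if convergence of the prices in $L_2$ is enough. The lower bounds hold for a manager who knows the game, so not knowing it costs only logarithmic factors.

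Our results concern exponents. We have not optimized the constants or the powers of the logarithm, which are large, and we give no rate for $\alpha_t\to\alpha^*$. Finding the exact logarithmic factor, and the optimal rate when the violation is measured with noise, remain open.

## Appendix: Proofs from Section III

We use the von Bahr–Esseen inequality [17]: martingale differences $X_i$ satisfy $\mathbb E|\sum_iX_i|^r\le2\sum_i\mathbb E|X_i|^r$ for $1\le r\le2$. Let
$$S_u=\sum_{i=1}^u\big(\|M_i\|^2-\mathbb E[\|M_i\|^2\mid\mathcal F_{i-1}]\big),\qquad Z_m=S_{t+1}-S_{t-m+1}.$$
Taking $r=p/2$ gives
$$\mathbb E|S_u|^{p/2}\le Cu,\qquad\mathbb E|Z_m|^{p/2}\le Cm.\tag{20}$$
For large $t$ we have $Y_m\le2\Lambda^8+|Z_m|/m$. So for each $m$,
$$Y_m\le4\Lambda^8\quad\text{or}\quad mY_m\le2|Z_m|.\tag{21}$$

### A. Proof for Theorem 1

By (20) and Doob's inequality,
$$\mathbb P\Big(\max_{u\le T}|S_u|>T^{2/p}\log^2T\Big)\le\frac C{\log^pT}.$$
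This is summable over powers of two. By the Borel–Cantelli lemma, $\max_m|Z_m|=O(t^{2/p}\log^2t)$ with probability 1. By (15), with probability 1 the event $\mathcal E_t$ holds for all but finitely many $t$.

Lemma 9 and (21) then give, with probability 1,
$$\|x_t-y_j\|^2=O\big(\eta_t\log^{11}t+\eta_t^2t^{2/p}\log^3t\big),\qquad\|e_t\|^2=O\big(\eta_t^2t^{2/p}\log^{14}t\big).$$
Both tend to zero, since $\eta>1/2\ge1/p$. By Lemma 4, $y_j\to x^\circ$. Hence $x_t\to x^\circ$ and $Ax_t\to\ell^*$.

For $t\in I_j$, (3) gives
$$\|\alpha_t-\alpha^*\|\le\frac1{\Lambda_j}+\|\lambda_j^*-\alpha^*\|+\kappa_j\|\alpha^*\|+\omega_j+\frac{\kappa_j}{\delta_j}\|e_{t-1}\|.$$
The first three terms are deterministic and tend to zero. By Lemma 6 and the bound $\omega_j\le2\Lambda_j$, the fourth tends to zero with probability 1 and in $L_2$.

With probability 1, the last term is $O(t^{1/p-\kappa}/\log t)$. This tends to zero if $\kappa\ge1/p$. In that case $\alpha_t\to\alpha^*$, and $x_t-x^*(\alpha_t)\to0$ by continuity of $x^*(\cdot)$.

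For any $\kappa$, Theorem 2, whose proof below does not use Theorem 1, bounds the mean square of the last term by $Ct^{-\kappa(p-1)}\log^{12}t$. Hence $\mathbb E\|\alpha_t-\alpha^*\|^2\to0$. ∎

### B. Proof for Theorem 2

By compactness, it suffices to consider large $t$. By (15), the complement of $\mathcal E_t$ contributes at most $Ct^{-3}\le C\eta_t^2$ to both expectations.

The exponents $p/2-1$, $p/2-1$ and $3-p$ are nonnegative and sum to one. Therefore
$$Y_m\min\{m,Y_m,t^\kappa\}\le Y_m\,m^{p/2-1}Y_m^{p/2-1}t^{\kappa(3-p)}=t^{\kappa(3-p)}\frac{(mY_m)^{p/2}}m.$$
Combining this with (21),
$$\max_m\big(Y_m\min\{m,Y_m,t^\kappa\}\big)\le16\Lambda^{16}+t^{\kappa(3-p)}\sum_m\frac{|2Z_m|^{p/2}}m.$$
The sum has $O(\Lambda)$ terms, and each has bounded mean by (20). Lemma 9 now gives
$$\mathbb E\|e_t\|^2\le C\eta_t^2\Lambda^{12}\big(\Lambda^{16}+\Lambda t^{\kappa(3-p)}\big)\le C\eta_t^2t^{\kappa(3-p)}\log^{28}t.$$
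Finally, $\mathbb EY_{\bar m}\le2\Lambda^8$. Lemmas 4 and 9 give $\mathbb E\|x_t-x^\circ\|^2\le C\eta_t\Lambda^{11}+C\delta\le C\eta_t\log^{11}t$. ∎

### C. Proof for Theorem 3

Take one player with $\mathcal X=[0,2]$, $r_1(x)=-(x-1)^2/2$, $A=1$ and $\ell^*=1$. The target is an interior point, and $\mathcal N_{opt}=\{0\}$. Update (2) becomes
$$e_{t+1}=\Pi_{[-1,1]}(w_t+\eta_tM_{t+1}),\qquad w_t=(1-\eta_t)e_t-\eta_t\alpha_t.$$
The value $w_t$ is determined before $M_{t+1}$ is drawn. We regard $0$ as having positive sign.

For part (b), let the $M_t$ be independent uniform signs. With probability $1/2$, $M_{t+1}$ has the sign of $w_t$. In that case $|e_{t+1}|\ge\min\{1,\eta_t\}$, which equals $\eta_t$ for $t\ge1$.

For part (a), let the $M_t$ be independent, with $M_t=\pm t^{1/p}$ with probability $1/(2t)$ each, and $M_t=0$ otherwise. Then $\mathbb EM_t=0$ and $\mathbb E|M_t|^p=1$.

Let $\mathcal A_T$ be the event that, for some $\tau\in[T,2T)$, the sample $M_{\tau+1}$ is the only nonzero one among $M_{T+1},\dots,M_{3T}$ and has the sign of $w_\tau$. Then
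$$\mathbb P(\mathcal A_T)\ge\sum_{\tau=T}^{2T-1}\frac1{2(\tau+1)}\prod_{t=T}^{3T-1}\frac t{t+1}\ge\frac1{12}.$$
Suppose $\alpha_t\to0$ with probability 1, and fix $\varepsilon\in(0,1)$. For all sufficiently large $T$, the event
$$\mathcal A_T\cap\Big\{\sup_{t\ge T}|\alpha_t|\le\varepsilon\Big\}$$
has probability at least $1/24$. We work on this event.

Put $h=\eta_TT^{1/p}/2$. Since $\eta>1/p$, we have $h\le\varepsilon$ for sufficiently large $T$. Since $\eta_\tau\ge\eta_T/2$, the jump gives $|e_{\tau+1}|\ge h$. For $\tau<t<3T$ there is no noise, so
$$|e_{t+1}|\ge(1-\eta_T)|e_t|-\eta_T\varepsilon.$$
By induction, $|e_{\tau+1+i}|\ge h-2i\varepsilon\eta_T\ge h/2$ for $0\le i\le T^{1/p}/(8\varepsilon)$. These turns lie in $[T,3T]$ for sufficiently large $T$. Hence
$$\sum_{t=T}^{3T}\mathbb E[e_t^2]\ge\frac1{24}\cdot\frac{h^2}4\cdot\frac{T^{1/p}}{8\varepsilon}=\frac{\eta_T^2T^{3/p}}{3072\,\varepsilon}.$$
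If the limit superior in part (a) were finite, the left side would be at most $C\eta_T^2T^{3/p}$, with $C$ independent of $\varepsilon$. Taking $\varepsilon$ small gives a contradiction. ∎
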